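# Pure quantum states with small fluctuations can be learned from subexponentially many copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many-body tomography usually starts from a model of the unknown state, such as a local Hamiltonian or a shallow circuit, and uses concentration only to control the error. We ask what concentration achieves without a model. Suppose that in a pure state of $n$ qubits every observable of Lipschitz constant one has standard deviation at most $s$. We prove that its $O(s/\epsilon)$-body marginals determine it among pure states up to trace distance $\epsilon$. For $4\sqrt n\le s\le\epsilon n$ and $\epsilon\le 1/3$, the logarithm of the optimal number of copies is of order $s/\epsilon$, up to a logarithmic factor, and single-qubit measurements achieve the upper bound. Normal fluctuations alone therefore reduce pure-state tomography at fixed accuracy from $e^{\Theta(n)}$ to $e^{\tilde\Theta(\sqrt n)}$ copies. A similar upper bound holds for mixed states of low entropy. It fails for general mixed states: we construct classical states with $s=O(n^{3/4})$ that require $e^{\Omega(n)}$ copies even in Wasserstein distance. Finally, consider a product state evolved by an unknown unitary that increases Lipschitz constants by a bounded factor, also in the presence of a reference system. We show that the maximum entropy method learns it to fixed Wasserstein error per site from polynomially many copies. All our bounds concern copies, not running time.

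## 1 Introduction

Learning an arbitrary state of $n$ qubits takes exponentially many copies, even when the state is pure [1]. Protocols that avoid this cost generally assume that the state belongs to a known family with few parameters, such as matrix product states [2] or outputs of small circuits [3]. Classical shadows need no such promise [4], but they recover only few-body data, and they control a correspondingly weak distance [5].

Rouzé and Stilck França brought concentration of measure into this subject [6]. Their protocol learns a state in the quantum Wasserstein distance [7] from polylogarithmically many copies, under two promises. The state must be a Gibbs state of a known family of few-body interactions, and it must satisfy a transportation cost inequality. Onorati, Rouzé, Stilck França and Watson later replaced the second promise by forms of decay of correlations [8]. In both works it is the first promise that makes few-body data informative. Concentration enters afterwards, to bound the error.

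This division suggests the question studied here: *is a concentrated state determined by its few-body marginals, and can it be learned, when nothing else is known about it?*

There are reasons for doubt. Concentration supplies neither a geometry nor a parametrization, and we will see that concentrated pure states cannot be described by polynomially many bits. Moreover, the known implication runs the other way. Kuwahara, Arad, Amico and Vedral [9] and Anshu and Metger [10] start from a few-body approximation of the projector onto a state, which they obtain from a Hamiltonian or a circuit, and deduce concentration.

For pure states we answer the question up to a logarithmic factor in the exponent. *The size of the fluctuations is the exponent of the sample complexity.* To our knowledge, no subexponential bound was previously known under a concentration hypothesis alone. Table 1 compares the results.

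| Approach | Promise on the state | Guarantee | Copies at fixed accuracy |
|---|---|---|---|
| Full tomography [1] | pure | trace distance | $e^{\Theta(n)}$ |
| Ref. [6] | known local Gibbs family, transportation cost inequality | Wasserstein | $\mathrm{polylog}(n)$ |
| Theorem 1.2 | pure, fluctuations at most $s$, with $4\sqrt n\le s\le \epsilon n$ | trace distance | $e^{\tilde\Theta(s)}$ |
| Theorem 1.4 | product state after an unknown Lipschitz unitary | Wasserstein | $\mathrm{poly}(n)$ |
| Corollary 1.5 | entropy at most $S$, fluctuations at most $s$ | trace distance | $e^{\tilde O(s+S)}$ |
| Theorem 1.6 | mixed, fluctuations $O(n^{3/4})$ | Wasserstein | $e^{\Omega(n)}$ |

*Table 1. Promises and sample complexities. A tilde hides a factor $\log n$.*

The upper bounds rest on one construction. From two states with equal $2m$-body marginals we build an operator that maps one to the other and has Lipschitz constant $O(1/m)$. It is a noncommutative version of Belovs' conversion of dual polynomials into adversary matrices in query complexity [11]. It uses the Hamming neighbourhoods of subspaces found in the work of Osborne and Winter and of Kuperberg and Weaver [12, 13].

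### 1.1 Lipschitz observables and their fluctuations

Let $\mathcal H=(\mathbb C^2)^{\otimes n}$ with $n\ge 2$. The Lipschitz constant of [7] is
$$
\|O\|_L=2\max_{i}\min_{O'}\|O-I_i\otimes O'\|, \tag{1}
$$
where $O'$ acts on everything except qubit $i$. The Wasserstein distance $W_1(\rho,\sigma)$ is the maximum of $\operatorname{tr}O(\rho-\sigma)$ over Hermitian $O$ with $\|O\|_L\le1$. It takes values in $[0,n]$. The normalization in [6] differs from this one by a factor $\sqrt n$.

We define the *fluctuation* of a state by
$$
\mathrm{fl}(\rho)=\max\Big\{\sqrt{\operatorname{Var}_\rho(O)}\;:\;O=O^\dagger,\ \|O\|_L\le1\Big\}.
$$
A GHZ state has fluctuation of order $n$. We call fluctuations of order $\sqrt n$ *normal*. For probability distributions, a transportation cost inequality implies normal fluctuations of Lipschitz functions [14]. For pure states that inequality is vacuous, whereas the variance bound remains meaningful. It is the Poincaré inequality that De Palma, Marvian, Rouzé and Stilck França proved for shallow circuits [15].

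Formula (1) also makes sense for operators $O:\mathcal H\otimes R\to\mathcal H\otimes R'$, where $R$ and $R'$ are finite-dimensional reference systems and $i$ still ranges over the $n$ qubits. For a pure state we write $\psi=|\psi\rangle\langle\psi|$ and define the *vector-valued fluctuation*
$$
\mathrm{fl}_{\rm v}(\psi)=\sup\big\{\|(I-\psi)O|\psi\rangle\|\;:\;O:\mathcal H\to\mathcal H\otimes R',\ \|O\|_L\le1\big\}\ \ge\ \mathrm{fl}(\psi).
$$
Identities on reference systems are omitted throughout. Both quantities are $O(\sqrt n)$ for outputs of constant-depth circuits. The same holds for unique gapped ground states of frustration-free Hamiltonians with $O(n)$ few-body terms (Lemma A.1). Our main theorem needs only $\mathrm{fl}$.

### 1.2 Few-body marginals

Let $\mathcal P_k$ be the span of the Pauli strings of weight at most $k$. For Hermitian $Y$, set
$$
\|Y\|_{(k)}=\max\{\operatorname{tr}XY\;:\;X=X^\dagger\in\mathcal P_k,\ \|X\|\le1\}.
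$$
Thus $\|\rho-\sigma\|_{(k)}$ vanishes exactly when the $k$-body marginals of $\rho$ and $\sigma$ agree.

**Theorem 1.1 (Small fluctuations force determination by marginals).** *For all pure states $\psi,\rho$ and all integers $m\ge1$,*
$$
\sqrt{1-\langle\psi|\rho|\psi\rangle}\ \le\ \frac{3\,\mathrm{fl}(\psi)}{m}+\sqrt{\tfrac12\|\psi-\rho\|_{(2m)}}. \tag{2}
$$
*The inequality holds for all mixed $\rho$ if $\mathrm{fl}(\psi)$ is replaced by $\mathrm{fl}_{\rm v}(\psi)$.*

The left side is at least the trace distance $\frac12\|\psi-\rho\|_1$, with equality for pure $\rho$. No concentration is required of $\rho$.

### 1.3 Combining concentration with few-body measurements

Consider measurements, possibly collective, that learn every pure state with $\mathrm{fl}(\psi)\le s$ to trace distance $\epsilon$ with probability at least $2/3$. Let $N(n,s,\epsilon)$ be the least number of copies that such a measurement can use.

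**Theorem 1.2 (Learning concentrated pure states).** *There are universal constants $c,C>0$ such that, whenever $\epsilon\le1/3$ and $4\sqrt n\le s\le\epsilon n$,*
$$
c\,\frac s\epsilon\ \le\ \log N(n,s,\epsilon)\ \le\ C\,\frac s\epsilon\,\log\frac{2\epsilon n}{s}.
$$
*The upper bound is achieved by nonadaptive single-qubit Pauli measurements.*

In this range and at fixed accuracy, $e^{o(n)}$ copies suffice if and only if $s=o(n)$. The dependence of the exponent on $\epsilon$ is also sharp up to the logarithm.

### 1.4 Maximum-entropy methods

The same construction shows that an operator which almost commutes with all Lipschitz operators is almost few-body. For Hermitian $X$ on $\mathcal H$, let
$$
\kappa(X)=\sup\{\|XO-OX\|\;:\;O:\mathcal H\otimes R\to\mathcal H\otimes R',\ \|O\|_L\le1\}.
$$

**Theorem 1.3 (Few-body approximation).** *For every Hermitian $X$ and every integer $m\ge1$ there is a Hermitian $X_m\in\mathcal P_{2m}$ with*
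$$
\|X-X_m\|\le\frac{3\kappa(X)}{4m}.
$$
*In particular, every pure state $\psi$ is within $3\,\mathrm{fl}_{\rm v}(\psi)/(4m)$ of $\mathcal P_{2m}$ in operator norm.*

For vector-valued fluctuations, the second statement reverses the direction of the arguments in [9, 10].

Theorem 1.3 also allows the maximum entropy method of [6] to run without a given family of Hamiltonians. For $A\ge1$, call a unitary $U$ on $\mathcal H$ *$A$-Lipschitz* if $\|U^\dagger OU\|_L\le A\|O\|_L$ for all $O$, with arbitrary reference systems. A circuit with light cones of size $l$ is $3l$-Lipschitz, but the definition involves no gates and no interaction graph.

**Theorem 1.4 (Learning outputs of Lipschitz unitaries).** *Let $\sigma=U(\tau_1\otimes\cdots\otimes\tau_n)U^\dagger$, where the $\tau_i$ are unknown qubit states and $U$ is an unknown $A$-Lipschitz unitary. Let $0<\epsilon,p<1$. For some $k=O(A^3\epsilon^{-2}\log(2A/\epsilon))$ depending only on $A$ and $\epsilon$, the maximum entropy estimate $\rho$ from $k$-body data satisfies $W_1(\rho,\sigma)\le\epsilon n$ with probability at least $1-p$. It uses $n^{O(k)}\log(2/p)$ copies.*

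### 1.5 Mixed states

Purity can be relaxed to low entropy if collective measurements are allowed.

**Corollary 1.5 (States of low entropy).** *Let $s\ge1$ and $0<\epsilon,p<1$. States of $n$ qubits with fluctuation at most $s$ and von Neumann entropy at most $S$ bits can be learned to trace distance $\epsilon$, with probability at least $1-p$, from*
$$
\exp\big[O\big((s/\epsilon+S/\epsilon^2)\log n\big)\big]\log(2/p)
$$
*copies.*

For example, take any state of a square lattice in which the marginal of every $L\times L$ patch has entropy $O(L)$ and fluctuation $O(L)$. Disjoint patches can be measured in parallel. At fixed accuracy, all patch marginals are therefore learned from $e^{O(L\log L)}\log n$ copies. The general shadow bound for this task is $e^{O(L^2)}\log n$.

Some restriction on the entropy is necessary, even in the weaker Wasserstein distance.

**Theorem 1.6 (Concentrated classical states can be hard to learn).** *For all large $n$ there is a family of states, diagonal in the computational basis and with fluctuation $O(n^{3/4})$, such that learning them to $W_1$ error $n/20$ with probability $2/3$ takes at least $2^{n/300}$ copies.*

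Pure states with the same fluctuation need only $e^{O(n^{3/4}\log n)}$ copies. Under this concentration hypothesis, probability distributions are thus much harder to learn than pure quantum states.

## 2 Conclusion

For pure states, concentration does more than control the error of a reconstruction. It forces the state to be determined by its marginals, and it fixes the exponent of the sample complexity up to a logarithm.

Three questions remain open. First, Theorem 1.2 gives an upper bound in Wasserstein distance too, but its lower bound is specific to the trace distance. We do not know whether polynomially many copies give error $\epsilon n$ for all pure states with normal fluctuations. Second, Theorem 1.6 does not reach mixed states with normal fluctuations. Third, we give no efficient postprocessing. Even the maximum entropy step is a convex program in dimension $2^n$.

## 3 Methods

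### 3.1 Summary of the procedure

**Input.** Copies of a state $\sigma$, a weight $k$, a tolerance $\delta\le1$ and a failure probability $p$. Let $M$ be the number of Pauli strings of weight at most $k$. Then $M\le(3n+1)^k$, and $M\le(3en/k)^k$ if $k\le n$.

**Step 1.** Set $\xi=\delta/(2\sqrt M)$. Measure each of these strings on $\lceil2\xi^{-2}\log(2M/p)\rceil$ copies, qubit by qubit. Call a state *compatible* if all its expectation values are within $\xi$ of the empirical means.

**Step 2.** For Theorem 1.2, output any compatible pure state. For Theorem 1.4, output the compatible state of maximum entropy.

**Recovery guarantee.** The procedure uses at most
$$
9M^2\delta^{-2}\log(2M/p) \tag{3}
$$
copies. By Hoeffding's inequality, $\sigma$ is compatible with probability at least $1-p$. If $X=\sum_Px_PP$ has norm at most one, then $\sum_P|x_P|^2\le1$. When $\sigma$ is compatible, the Cauchy–Schwarz inequality therefore gives
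$$
\|\rho-\sigma\|_{(k)}\le2\xi\sqrt M=\delta \tag{4}
$$
for every compatible $\rho$.

# Supplemental Material

Section A collects properties of the Lipschitz constant. Section B contains the main construction and proves Theorems 1.1 and 1.3. Sections C and D derive the upper bounds on the number of copies, and Section E proves the lower bounds.

## A Lipschitz constants with reference systems

Let $\mathbb E_i(O)=\frac14\sum_{P\in\{I,X,Y,Z\}}P_iOP_i$, which acts trivially on qubit $i$. For a set $B$ of qubits let $\mathbb E_B=\prod_{i\in B}\mathbb E_i$. Definition (1) gives $\|[u,O]\|\le\|O\|_L$ for every single-qubit unitary $u$. Also, $\|O-\mathbb E_iO\|\le\frac34\max_P\|[P_i,O]\|$. These two bounds and a telescoping sum give
$$
\|O\|_L\le\tfrac32\max_{i,P}\|[P_i,O]\|,\qquad \|O-\mathbb E_BO\|\le|B|\,\|O\|_L. \tag{5}
$$
Consequently, every unitary $W$ supported on $B$ satisfies
$$
\|[W,O]\|\le2|B|\,\|O\|_L. \tag{6}
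$$
Taking $W=UP_iU^\dagger$ and using (5) proves that circuits with light cones of size $l$ are $3l$-Lipschitz.

It is immediate from (1) that $\|O\|_L$ does not increase when we apply $\mathbb E_B$, take the adjoint, or compress to subspaces of the reference systems. If $O$ acts on $\mathcal H$ alone, splitting it into Hermitian and anti-Hermitian parts gives
$$
\|(I-\psi)O|\psi\rangle\|\le2\,\mathrm{fl}(\psi)\,\|O\|_L. \tag{7}
$$

**Lemma A.1.** *Let $Q_1,\dots,Q_t$ be projectors, each acting on at most $l$ qubits, with $Q_j|\psi\rangle=0$ and $\sum_jQ_j\ge\gamma(I-\psi)$. Then $\mathrm{fl}_{\rm v}(\psi)\le l\sqrt{t/\gamma}$. In particular, pure product states have $\mathrm{fl}_{\rm v}\le\sqrt n$.*

*Proof.* Let $\|O\|_L\le1$. Applying (6) to $I-2Q_j$ gives $\|[Q_j,O]\|\le l$. Hence
$$
\gamma\|(I-\psi)O|\psi\rangle\|^2\le\sum_j\|Q_jO|\psi\rangle\|^2=\sum_j\|[Q_j,O]|\psi\rangle\|^2\le tl^2.\qquad\square
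$$

## B From equal marginals to Lipschitz operators

The next lemma follows the pattern of [11], with Pauli strings in place of queries to a classical input.

**Lemma B.1.** *Let $m\ge1$. Suppose that the vectors $\Psi\in\mathcal H\otimes R$ and $\Phi\in\mathcal H\otimes R'$ satisfy $\langle\Psi|X|\Psi\rangle=\langle\Phi|X|\Phi\rangle$ for all $X\in\mathcal P_{2m}$. Then there is $T:\mathcal H\otimes R\to\mathcal H\otimes R'$ with*
$$
T\Psi=\Phi,\qquad T^\dagger\Phi=\Psi,\qquad\|T\|\le1,\qquad\|T\|_L\le\frac3{2m}.
$$

*Proof.* Let $V_j=\{E\Psi:E\in\mathcal P_j\}$ and let $\Pi_j$ be the projector onto $V_j$, with $\Pi_{-1}=0$. For $E,F\in\mathcal P_m$ we have $E^\dagger F\in\mathcal P_{2m}$, so $\langle E\Psi|F\Psi\rangle=\langle E\Phi|F\Phi\rangle$. Therefore $J:E\Psi\mapsto E\Phi$ is a well-defined isometry on $V_m$. Extend it by zero on $V_m^\perp$, and set
$$
K=\frac1m\sum_{j=0}^{m-1}\Pi_j,\qquad T=JK.
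$$
Since $0\le K\le I$, $K\Psi=\Psi$ and $J^\dagger\Phi=\Psi$, the first three claims hold.

Let $u$ be a single-qubit unitary. Both $u$ and $u^\dagger$ map $V_j$ into $V_{j+1}$, so
$$
\Pi_{j-1}\le u\Pi_ju^\dagger\le\Pi_{j+1}.
$$
Summing over $j$ gives
$$
-\frac1m\Pi_{m-1}\le uKu^\dagger-K\le\frac1m(\Pi_m-\Pi_0),
$$
and hence $\|[u,K]\|\le1/m$.

For $E\in\mathcal P_{m-1}$ we have $uJE\Psi=uE\Phi=JuE\Psi$. The range of $K$ lies in $V_{m-1}$, so $uJK=JuK$. Thus $[u,T]=J[u,K]$ has norm at most $1/m$, and (5) gives the last claim. $\square$

Marginals are only known approximately, and the spaces $V_j$ are not stable under perturbation. We therefore first add small positive corrections that make the marginals agree exactly.

*Proof of Theorem 1.1.* Let $\delta=\|\ps{}i-\rho\|_{(2m)}$, which is the norm of the functional $X\mapsto\operatorname{tr}X(\psi-\rho)$ on the Hermitian elements of $\mathcal P_{2m}$. By the Hahn–Banach theorem there is a Hermitian $Y$ with $\|Y\|_1=\delta$ and
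$$
\operatorname{tr}XY=\operatorname{tr}X(\psi-\rho)\qquad\text{for all }X\in\mathcal P_{2m}.
$$
Taking $X=I$ shows that the positive and negative parts $Y_\pm$ both have trace $\delta/2$. The positive operators $\psi+Y_-$ and $\rho+Y_+$ have the same expectation values on $\mathcal P_{2m}$.

Let $y_\pm\in\mathcal H\otimes\mathcal H$ purify $Y_\pm$. Let $\phi\in\mathcal H\otimes R_0$ purify $\rho$, with $R_0=\mathbb C$ if $\rho$ is pure. Apply Lemma B.1 to
$$
\Psi=|\psi\rangle\oplus y_-\in\mathcal H\otimes(\mathbb C\oplus\mathcal H),\qquad
\Phi=\phi\oplus y_+\in\mathcal H\otimes(R_0\oplus\mathcal H).
$$
Let $O:\mathcal H\to\mathcal H\otimes R_0$ be the block of $T$ between the first summands. It is a compression on the reference systems, so $\|O\|_L\le3/(2m)$. The first component of the equation $T\Psi=\Phi$, together with $\|T\|\le1$, gives
$$
\|\phi-O|\psi\rangle\|\le\|y_-\|=\sqrt{\delta/2}.
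$$
Therefore
$$
\sqrt{1-\langle\psi|\rho|\psi\rangle}=\|(I-\psi)\phi\|\le\|(I-\psi)O|\psi\rangle\|+\sqrt{\delta/2}.
$$
The first term on the right is at most $3\,\mathrm{fl}_{\rm v}(\psi)/(2m)$. If $\rho$ is pure, (7) also bounds it by $3\,\mathrm{fl}(\psi)/m$. $\square$

*Proof of Theorem 1.3.* By duality, the distance from $X$ to the Hermitian elements of $\mathcal P_{2m}$ equals $\operatorname{tr}XY$ for some Hermitian $Y$ that is orthogonal to $\mathcal P_{2m}$ and has $\|Y\|_1\le1$.

Let $\Psi$ and $\Phi$ purify $Y_+$ and $Y_-$. They satisfy the hypothesis of Lemma B.1, and $\|\Psi\|^2=\|\Phi\|^2\le1/2$. With $T$ from that lemma,
$$
\operatorname{tr}XY=\langle\Psi|X|\Psi\rangle-\langle\Phi|X|\Phi\rangle=\langle\Phi|TX-XT|\Psi\rangle\le\frac12\,\kappa(X)\,\frac3{2m}.
$$

For $X=\psi$, write $O\psi-\psi O=(I-\psi)O\psi-\psi O(I-\psi)$. The two terms have orthogonal supports and orthogonal ranges. Each has norm at most $\mathrm{fl}_{\rm v}(\psi)\|O\|_L$, as one sees by fixing a unit vector in the input reference system of $O$ or of $O^\dagger$. Hence $\kappa(\psi)\le\mathrm{fl}_{\rm v}(\psi)$. $\square$

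## C Sample complexity of concentrated states

*Proof of the upper bound in Theorem 1.2.* Let $m=\lceil6s/\epsilon\rceil$. Run the procedure of Section 3.1 with $k=\min\{2m,n\}$, $\delta=\epsilon^2/2$ and $p=1/3$. Note that $\mathcal P_k=\mathcal P_{2m}$. With probability at least $2/3$, Eqs. (2) and (4) show that the output $\rho$ satisfies
$$
\tfrac12\|\psi-\rho\|_1\le\frac{3s}m+\sqrt{\delta/2}\le\epsilon.
$$
By (3), the logarithm of the number of copies is $O(k\log(3en/k)+\log(1/\epsilon))$. Since $s/\epsilon\le k\le14s/\epsilon$, this is $O((s/\epsilon)\log(2\epsilon n/s))$. $\square$

For mixed states we use quantum hypothesis selection [16] in the following form. Suppose that a known list of $K$ states on $n$ qubits contains one within trace distance $\eta$ of an unknown state. Then $\mathrm{poly}(\log K,n,1/\eta)\log(2/p)$ copies suffice to find one within distance $O(\eta)$, with probability at least $1-p$. The dependence on $p$ follows from the constant-confidence version: repeat it, and return an output that is close to most of the others.

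*Proof of Corollary 1.5.* Let $\sigma$ be the unknown state, and let $\eta\le1/2$ be a small constant multiple of $\epsilon$.

Let $\Pi$ project onto the eigenvalues of $\sigma$ that are at least $2^{-S/\eta}$. Its rank is at most $2^a$, where $a=\min\{n,\lceil S/\eta\rceil\}$. Markov's inequality gives $\operatorname{tr}\Pi\sigma\ge1-\eta$. The normalized truncation $\sigma'=\Pi\sigma/\operatorname{tr}\Pi\sigma$ is therefore within trace distance $\eta$ of $\sigma$. Since $\sigma'\le2\sigma$, its fluctuation is at most $2s$.

Purify $\sigma'$ using a set $B$ of $a$ additional qubits. By (5), an observable $O$ on all $n+a$ qubits with $\|O\|_L\le1$ is within $a$ of $\mathbb E_BO$ in norm. The purification therefore has fluctuation at most $s'=2s+a$.

We now cover the pure states of $n+a$ qubits with fluctuation at most $s'$. Let $m=\lceil6s'/\eta\rceil$, and let $M\le(6n+1)^{2m}$ count the Pauli strings of weight at most $2m$. Partition these states by rounding the $M$ expectation values down to multiples of $\eta^2/(2\sqrt M)$. Two states in one cell differ by at most $\eta^2/2$ in $\|\cdot\|_{(2m)}$. By Theorem 1.1 they are within trace distance $\eta$.

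Choose one state from each nonempty cell and trace out $B$. This produces a list, independent of $\sigma$, of at most $(4\sqrt M/\eta^2+2)^M$ states. One of them is within $2\eta$ of $\sigma$. Since $m=O(s/\epsilon+S/\epsilon^2)$, hypothesis selection gives the claim. $\square$

## D Combining the maximum entropy method with few-body approximation

We use the quantum Marton inequality [7, Theorem 2]. For every product state $\tau$ and every state $\omega$ of $n$ qubits,
$$
W_1(\omega,\tau)\le\sqrt{nD(\omega\|\tau)/2},
$$
where $D$ is the relative entropy in nats. Its combination with maximum entropy, including the passage to a full-rank approximation, is due to [6]. Theorem 1.3 supplies the few-body structure that is assumed there.

*Proof of Theorem 1.4.* Set
$$
\eta=\frac{\epsilon^2}{9A^2},\qquad\beta=\log\frac2\eta,\qquad m=\Big\lceil\frac{\beta A}\eta\Big\rceil,\qquad\delta=\frac\eta{2\beta}.
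$$
Run the procedure with $k=2m$. By (3), it uses $n^{O(k)}\log(2/p)$ copies. Assume that $\sigma$ is compatible. Then the output $\rho$ has entropy at least that of $\sigma$, and $\|\rho-\sigma\|_{(k)}\le\delta$.

Let $\tau_i'=(1-\eta)\tau_i+\eta I/2$ and $\sigma'=U(\bigotimes_i\tau_i')U^\dagger$. Since $U$ is $A$-Lipschitz, Marton's inequality gives
$$
W_1(\omega,\sigma')\le A\sqrt{nD(\omega\|\sigma')/2}\qquad\text{for all }\omega. \tag{8}
$$
Moreover, $D(\sigma\|\sigma')\le-n\log(1-\eta)\le2\eta n$.

Write $-\log\sigma'=\sum_iH_i$, where $H_i=Uh_iU^\dagger$ and $h_i=-\log\tau_i'$. As $0\le h_i\le\beta$, the operator $h_i$ is a scalar plus at most $\beta/2$ times a single-qubit unitary. Hence
$$
\|[H_i,O]\|=\|[h_i,U^\dagger OU]\|\le\tfrac12\beta A\|O\|_L.
$$
Theorem 1.3 provides Hermitian $G_i\in\mathcal P_k$ with $\|H_i-G_i\|\le\eta$, and in particular $\|G_i\|\le2\beta$. It follows that
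$$
\operatorname{tr}H_i(\rho-\sigma)\le2\eta+2\beta\delta=3\eta.
$$
The entropy comparison now gives
$$
D(\rho\|\sigma')\le D(\sigma\|\sigma')+\sum_i\operatorname{tr}H_i(\rho-\sigma)\le5\eta n.
$$
Applying (8) to $\rho$ and to $\sigma$ yields
$$
W_1(\rho,\sigma)\le An\big(\sqrt{5\eta/2}+\sqrt\eta\big)\le3An\sqrt\eta=\epsilon n.\qquad\square
$$

## E Lower bounds on the sample complexity

### E.1 Pure states in trace distance

*Proof of the lower bound in Theorem 1.2.* Let $\theta=3\epsilon$ and $b=\lfloor s/(12\epsilon)\rfloor$. The assumptions imply $n\ge144$ and $\sqrt n-1\le b\le n$. For each unit vector $\chi$ on $b$ qubits that is orthogonal to $|0^b\rangle$, define
$$
|\psi_\chi\rangle=\big(\sqrt{1-\theta^2}\,|0^b\rangle+\theta|\chi\rangle\big)\otimes|0^{n-b}\rangle.
$$

We first check that $\mathrm{fl}(\psi_\chi)\le s$. Let $O$ be Hermitian with $\|O\|_L\le1$, shifted so that $\langle0^n|O|0^n\rangle=0$. Lemma A.1 gives $\|O|0^n\rangle\|\le\sqrt n$. Applying (6) to a unitary that prepares $\chi$ gives $\|O|\chi,0^{n-b}\rangle\|\le\sqrt n+2b$. Therefore
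$$
\|O|\psi_\chi\rangle\|\le2\sqrt n+2\theta b\le s.
$$

The vectors $\chi$ range over a space of dimension $d=2^b-1$. A uniformly random one has overlap larger than $1/2$ in modulus with a fixed unit vector with probability $(3/4)^{d-1}$. A greedy choice thus gives at least $(4/3)^{d-1}$ vectors with pairwise overlaps at most $1/2$.

The corresponding states $\psi_\chi$ have overlaps at most $1-\theta^2/2$. Their trace distances are at least $\sqrt3\,\theta/2>2\epsilon$, so a successful learner identifies $\chi$. The inequalities of Fano and Holevo then give
$$
Nn\ge\tfrac23(d-1)\log_2\tfrac43-1\ge2^b/4,
$$
where the last step uses $b\ge11$. Since $n\le(b+1)^2$, we obtain $\log N=\Omega(b)=\Omega(s/\epsilon)$. $\square$

### E.2 Classical states in Wasserstein distance

We attach a random label to every subspace of a finite vector space and output the labels along a random flag. Flags mix quickly, which keeps fluctuations small. But subspaces of middle dimension are so numerous that a learner sees almost none of their labels.

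*Proof of Theorem 1.6.* Let $r$ be the largest multiple of $4$ with $32r^2\le n$, so that $32r^2=(1-o(1))n$. Put $b=32r$.

A complete flag in $\mathbb F_2^r$ is a chain of subspaces $F=(V_1\subset\cdots\subset V_{r-1})$ with $\dim V_j=j$. We set $V_0=0$ and $V_r=\mathbb F_2^r$. There are at most $2^{r^2}$ flags. For a function $g$ from subspaces to $\{0,1\}^b$, let
$$
y_g(F)=\big(g(V_1),\dots,g(V_{r-1})\big),
$$
padded with zeros to length $n$. Let $\sigma_g$ be the diagonal state given by the law of $y_g(F)$ for uniform $F$.

**Fluctuations.** We bound the spectral gap of the walk on flags by the standard local-to-global argument [17, 18]. On functions of $F$, let $A_j$ be the orthogonal projector that averages over $V_j$ with the other subspaces fixed. Put $Q_j=I-A_j$. For $|j-l|\ge2$ the projectors $Q_j$ and $Q_l$ commute, so their product is positive semidefinite.

Fix all subspaces except $V_j$ and $V_{j+1}$. This pair ranges over the incident point–line pairs of the Fano plane associated with $V_{j+2}/V_{j-1}$. The incidence matrix of that plane has singular values $3$ and $\sqrt2$. By Jordan's lemma, the nonzero eigenvalues of $Q_j+Q_{j+1}$ are at least $1-\lambda$, where $\lambda=\sqrt2/3$. Equivalently,
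$$
Q_jQ_{j+1}+Q_{j+1}Q_j\ge-\lambda(Q_j+Q_{j+1}).
$$
For $Q=\sum_jQ_j$ this gives $Q^2\ge(1-2\lambda)Q\ge Q/18$. Any two flags are connected by changing one subspace at a time, so the kernel of $Q$ consists of the constants. Hence
$$
\operatorname{Var}(f)\le18\sum_j\langle f,Q_jf\rangle.
$$

Let $O$ be Hermitian with $\|O\|_L\le1$, and put $f(F)=\langle y_g(F)|O|y_g(F)\rangle$. Changing one subspace flips at most $b$ bits and so changes $f$ by at most $b$. Thus $\operatorname{Var}(f)\le18rb^2$. The law of total variance and Lemma A.1 give, for every $g$,
$$
\operatorname{Var}_{\sigma_g}(O)\le18rb^2+n=O(n^{3/2}).
$$

**Number of copies.** Choose $g$ uniformly at random. Give the learner $N\le2^{r^2/8}$ copies of $\sigma_g$, realized as the basis states $y_g(F_1),\dots,y_g(F_N)$ for independent uniform flags. Call its output $\hat\sigma$.

Let $g'$ agree with $g$ on the subspaces occurring in $F_1,\dots,F_N$, and resample it independently elsewhere. Then $(g,\hat\sigma)$ and $(g',\hat\sigma)$ have the same law.

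Take a fresh uniform flag $F$ and consider the $r/2$ indices $r/4<j\le3r/4$. For each of them there are at least $2^{j(r-j)}\ge2^{3r^2/16}$ subspaces of dimension $j$. The probability that one of these $V_j$ occurs in the earlier flags is therefore at most
$$
rN2^{-3r^2/16}=o(1).
$$
If none does, the corresponding $16r^2$ bits of $y_{g'}(F)$ are uniform and independent of $g$. By Hoeffding's inequality, they differ from a fixed string in at most $4r^2$ places with probability at most $e^{-2r^2}$. The support of $\sigma_g$ has at most $2^{r^2}$ points. By a union bound, $y_{g'}(F)$ is at Hamming distance more than $4r^2$ from that support with probability $1-o(1)$.

The distance to a set of strings is a diagonal observable with Lipschitz constant at most one. Markov's inequality thus shows that, with probability $1-o(1)$ over $(g,g')$,
$$
W_1(\sigma_g,\sigma_{g'})\ge(1-o(1))\,4r^2>n/10. \tag{9}
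$$

Suppose that the learner achieved error $n/20$ with probability $2/3$ for every $g$. Then $\hat\sigma$ would be within $n/20$ of both $\sigma_g$ and $\sigma_{g'}$ with probability at least $1/3$, contradicting (9). Hence more than $2^{r^2/8}$ copies are needed, and $2^{r^2/8}\ge2^{n/300}$ for large $n$. $\square$
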